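\documentclass{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Boundary Control of the Undamped Beam Equation with Least Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how much gain is needed to give the undamped hinged beam a decay rate $\sigma$, using one boundary moment and a state feedback that is bounded in the energy norm. For every $\sigma>0$ the least possible supremum norm of the velocity gain is exactly $\sigma$. For large $\sigma$ the least norm of the feedback lies between $\sqrt\sigma$ and $2\sqrt\sigma$. It becomes exponential in $\sqrt\sigma$ if the feedback must be optimal for a Linear Quadratic Regulator (LQR) with a bounded nonnegative state weight. The low gain feedbacks are given explicitly by Bessel functions.
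\end{abstract}

\maketitle

\section{Introduction}

We ask how large a feedback must be to give the undamped hinged beam the decay rate $\sigma$ through a bending moment at one end. A feedback here is a real linear functional of the state that is bounded in the energy norm. We prove lower bounds by examining the closed loop characteristic function on the real axis. We then match them with explicit feedbacks whose closed loop eigenvalues come from the zeros of a Bessel function.

The spectra that a bounded feedback can assign were described by Sun \cite{Su81} and, for unbounded inputs such as ours, by Xu and Sallet \cite{XS96}. Arbitrary decay rates were obtained with Gramians by Komornik \cite{Ko97} and Urquiza \cite{Ur05}, and with backstepping, for a beam with two actuators, by Smyshlyaev, Guo and Krstic \cite{SGK09}. Kalman \cite{Ka64} found the frequency domain inequality that LQR feedbacks obey. Est\'evez and Yakubovich \cite{EY} estimated LQR decay rates for finite dimensional conservative systems with identity weights. Baranov and Yakubovich \cite{BY} showed when a singular rank one perturbation can remove a whole spectrum. Their work suggested to us that the return difference should be made very small at low frequencies.

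Recent papers track the dependence on $\sigma$. Gagnon, Hayat, Marx, Xiang and Zhang \cite{GHMXZ} do so for Fredholm backstepping, which translates the spectrum. Xiang, Xiao and Zhang obtain gains of size at most $e^{C\sqrt\sigma}$ and $e^{C\sqrt\sigma\log\sigma}$ for parabolic equations \cite{XXZa}, \cite{XXZb}. Huang, Quan and Wang \cite{HQW} study a different quantity, the best prefactor in the decay estimate, for Schr\"odinger equations. We know of no earlier design for the beam whose gain is shown to be polynomial in $\sigma$.

Our starting point is Krener's LQR treatment of the beam \cite{Kr}. He expands the gain functions in sine series and ends by asking how far the eigenvalues of the undamped beam can be moved while these series converge. For weights of size $n^{-r}$ his formulas predict damping that fades at high frequency if $r>2$ and grows if $1<r<2$. We do not use those formulas. They match only the diagonal sine coefficients of the Riccati equations, whose quadratic terms also couple distinct weighted frequencies.

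In this paper we find the limits of this tradeoff over all feedbacks. First, a positive decay rate never exceeds the upper limit of the velocity gain at the actuator, so no uniformly convergent sine series for that gain stabilizes exponentially. For every $\sigma>0$ the rate $\sigma$ is attained with a velocity gain bounded by $\sigma$. Second, for large $\sigma$ the least norm of a feedback with rate $\sigma$ lies between $\sqrt\sigma$ and $2\sqrt\sigma$. Third, for large $\sigma$ every LQR feedback with that rate has norm at least $e^{0.3\sqrt\sigma}$, whichever bounded nonnegative state weight is used, and the power $\sqrt\sigma$ is sharp. We also show that low gain has a price, an exponentially high sensitivity peak.

\section{Boundary Control with a Prescribed Decay Rate}

The system is that of \cite{Kr} without damping,
\[
f_{tt}=-f_{xxxx},\qquad f(0,t)=f(1,t)=f_{xx}(0,t)=0,\qquad f_{xx}(1,t)=u(t).
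\]
The state $z=(z_1,z_2)=(f,f_t)$ lies in the complex Hilbert space $H=(H^2\cap H^1_0)\times L^2$ over $(0,1)$, with $\|z\|^2=\|z_1''\|_{L^2}^2+\|z_2\|_{L^2}^2$. A \emph{feedback} is a law
\[
u=Kz=\int_0^1\big(G(x)z_1''(x)+K_2(x)z_2(x)\big)\,dx
\]
with real $G,K_2\in L^2$. Its norm is given by $\|K\|^2=\|G\|_{L^2}^2+\|K_2\|_{L^2}^2$, and $K_2$ is its \emph{velocity gain}. A displacement term $\int K_1z_1\,dx$, as in \cite{Kr}, is the case $G''=K_1$, $G(0)=G(1)=0$.

Let
\begin{gather*}
Z=\{z\in H:\ z_1\in H^4,\ z_1''(0)=0,\ z_2\in H^2\cap H^1_0\},\\
Az=(z_2,-z_1''''),\qquad Uz=z_1''(1).
\end{gather*}
The closed loop operator $A_K$ is the restriction of $A$ to $\{z\in Z: Uz=Kz\}$. The \emph{decay rate} $\sigma(K)$ is the supremum of those $\gamma$ for which $A_K$ generates a $C_0$ semigroup with $e^{\gamma t}\|e^{tA_K}\|$ bounded for $t\ge0$. Every eigenvalue of $A_K$ has real part at most $-\sigma(K)$. Below, $C$ and $c$ are positive absolute constants that may change from line to line, and subscripts show any dependence.

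\subsection*{The closed loop eigenvalues}
The open loop operator $A_0$ is skew-adjoint. Its eigenvalues and an orthonormal basis of eigenvectors are
\[
\lambda_n=i\,\mathrm{sign}(n)\,k_n^2,\qquad e_n=(\lambda_n^{-1},1)\sin k_n(1-x),\qquad k_n=|n|\pi,
\]
for $n=\pm1,\pm2,\dots$. Integration by parts gives
\begin{equation}\label{modal}
\ip{Az}{e_n}=\lambda_n\ip{z}{e_n}-k_nUz,\qquad z\in Z.
\end{equation}
Put $r_n=k_nKe_n$. Then $r_{-n}=\overline{r_n}$ and
\begin{equation}\label{gains}
K_2(1-y)+iG(1-y)=2\sum_{n\ge1}\frac{r_n}{k_n}\sin k_ny,\qquad
\|K\|^2=2\sum_{n\ge1}\frac{|r_n|^2}{k_n^2}.
\end{equation}

For $s\notin\{\lambda_n\}$ there is a unique $w(s)\in Z$ with $Aw=sw$ and $Uw=1$. It is given by $w(0)=((x^3-x)/6,0)$ and $w(s)=w(0)-s(s-A_0)^{-1}w(0)$. The \emph{return difference} is $F(s)=1-Kw(s)$. By (\ref{modal}),
\begin{equation}\label{wF}
w(s)=-\sum_{n\ne0}\frac{k_n}{s-\lambda_n}e_n,\qquad F(s)=1+\sum_{n\ne0}\frac{r_n}{s-\lambda_n}.
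\end{equation}
On the circle $\Gamma_m=\{|s|=\pi^2(m+\frac12)^2\}$ the $n$th coefficient of $w(s)$ has modulus at most $1/\big|m+\frac12-|n|\big|$. Hence, uniformly on $\Gamma_m$,
\begin{equation}\label{circles}
w(s)\to0\ \text{weakly}\quad\text{and}\quad F(s)\to1\qquad\text{as }m\to\infty.
\end{equation}
Where $F(s)\neq0$, substitution shows that
\begin{equation}\label{res}
(s-A_K)^{-1}=\big(I+F(s)^{-1}w(s)K\big)(s-A_0)^{-1}.
\end{equation}
The first factor has the bounded inverse $I-w(s)K$. So $A_K$ is densely defined and has compact resolvent.

The open loop characteristic function is $S(s)=\prod_{n\ge1}(1+s^2/k_n^4)$. It satisfies
\begin{equation}\label{S}
S(i\kappa^2)=\frac{\sin\kappa\,\sinh\kappa}{\kappa^2},\qquad S(2p^2)=\frac{\cosh2p-\cos2p}{4p^2}.
\end{equation}
The closed loop characteristic function is the real entire function $N=SF$. Since $|S(s)/(s-\lambda_n)|\le k_n^{-2}(1+|s|)S(|s|)$, we have
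\begin{equation}\label{order}
|N(s)-S(s)|\le\|K\|(1+|s|)S(|s|).
\end{equation}
Thus $N$ has order at most $1/2$. Its zeros are exactly the eigenvalues of $A_K$. For $s\notin\{\lambda_n\}$ this holds because an eigenvector must be a multiple of $w(s)$. For $s=\lambda_n$, (\ref{modal}) forces an eigenvector to be a multiple of $e_n$, and $e_n$ is in the domain exactly when $r_n=0$.

Our examples will have $|r_n|\le b$ for some $b\ge1$, and we need to know that the eigenvalues then determine the decay rate. This is standard, compare \cite{XS96}, but we want estimates that depend only on $b$. Given $s$, let $\lambda_n$ be a nearest open loop eigenvalue. For $m\ne n$,
\[
2|s-\lambda_m|\ge|\lambda_n-\lambda_m|\ge|n-m|(|n|+|m|)\ge|n|^{1/2}|n-m|^{3/2},
\]
so
\[
F(s)=1+\frac{r_n}{s-\lambda_n}+O(b|n|^{-1/2}).
\]
If $|n|$ exceeds some $n_b$, a zero of $N$ nearest to $\lambda_n$ must lie in $|s-\lambda_n|<2b$. Rouch\'e's theorem, applied to $(s-\lambda_n)F(s)$, gives exactly one zero $\mu_n$ there, and
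\begin{equation}\label{mu}
|\mu_n-\lambda_n+r_n|\le C_b|n|^{-1/2}.
\end{equation}
The points $s$ with $|n|\le n_b$ fill a horizontal strip, in which $\sum_m b/|s-\lambda_m|\to0$ as $|s|\to\infty$. So the remaining zeros lie in a disc that depends only on $b$. By (\ref{wF}) an eigenvector for $\mu_n$ is
\[
v_n=e_n+\frac{\mu_n-\lambda_n}{k_n}\sum_{m\ne n}\frac{k_m}{\mu_n-\lambda_m}e_m,\qquad \|v_n-e_n\|\le \frac{C_b}{|n|}.
\]

We now use a theorem of Guo \cite[Theorem 6.3]{Gu01}. Suppose a densely defined operator with compact resolvent has generalized eigenvectors $v_n$, defined for all but finitely many indices of a Riesz basis $\{e_n\}$, and $\sum\|v_n-e_n\|^2<\infty$. The theorem says that all but finitely many of the $v_n$, together with finitely many further generalized eigenvectors, form a Riesz basis. Hence $A_K$ is similar to the direct sum of a matrix and a diagonal operator, and we have the following lemma.

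\begin{lemma}\label{basis}
Suppose $|r_n|\le b$ for all $n$. Outside a disc depending only on $b$, every eigenvalue of $A_K$ is one of the numbers $\mu_n$ in (\ref{mu}). There is a Riesz basis of generalized eigenvectors, and $\sigma(K)=-\sup\{\re\mu: N(\mu)=0\}$.
\end{lemma}

\subsection*{Lower bounds for every feedback}
How small can the gain be? Let $K$ be any feedback with $\sigma(K)\ge\sigma>0$. By Hadamard's theorem,
\begin{equation}\label{had}
N(s)=N(0)\prod_\mu(1-s/\mu),\qquad \re\mu\le-\sigma,\qquad \sum_\mu|\mu|^{-1}<\infty.
\end{equation}
On $[0,\infty)$ the function $F$ is real, has no zeros and tends to $1$, so it is positive. For $s>0$ and a zero $\mu$ with $d=-\re\mu$,
\[
\Big|\frac{s+\mu}{s-\mu}\Big|^2=1-\frac{4sd}{s+d}\,\re\frac1{s-\mu}
\le\exp\Big(-\frac{4s\sigma}{s+\sigma}\,\re\frac1{s-\mu}\Big).
\]
We multiply over $\mu$ and use the evenness of $S$ to get
\begin{equation}\label{master}
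|F(-s)|\le e^{-\vartheta}F(s),\qquad
\vartheta=\frac{2s\sigma}{s+\sigma}\Big(\frac{S'(s)}{S(s)}+\frac{F'(s)}{F(s)}\Big).
\end{equation}

Write $s=2p^2$ with $p\ge1$. Then $w(\pm s)=(\psi,\pm s\psi)$ with $\psi$ real. The function $\chi=\psi''+is\psi$ solves $\chi''=is\chi$, $\chi(0)=0$, $\chi(1)=1$, so
\[
\chi(1-y)=\frac{\sinh\big((1+i)p(1-y)\big)}{\sinh\big((1+i)p\big)}=e^{-(1+i)py}+O(e^{-p}).
\]
Therefore
\[
F(\pm s)=1-X\pm V,\qquad X=\int_0^1G\re\chi\,dx,\qquad V=-\int_0^1K_2\im\chi\,dx,
\]
and (\ref{master}) implies
\begin{equation}\label{V}
2V\ge(1-e^{-\vartheta})(1-X+V).
\end{equation}
As $p\to\infty$ we have $\|\re\chi\|_{L^2}^2\sim3/(8p)$ and $\|\im\chi\|_{L^2}^2\sim1/(8p)$. Also $\|w'(s)\|\le\|w(s)\|/s$ by (\ref{wF}). Together with (\ref{S}) these give, uniformly in $K$,
\begin{equation}\label{est}
\frac83X^2+8V^2\le(1+o(1))\frac{\|K\|^2}p,\qquad
|F'(s)|\le \frac{C\|K\|}{p^{5/2}},\qquad
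\frac{S'(s)}{S(s)}=\frac{1+o(1)}{2p}.
\end{equation}

First fix $K$ and let $p\to\infty$. Then $X,V\to0$ and $\vartheta\sim\sigma/p$, so (\ref{V}) gives $2V\ge(\sigma-o(1))/p$. Define
\[
h(\tau)=e^{-\tau}(\cos\tau+\sin\tau),\qquad h'(\tau)=-2e^{-\tau}\sin\tau.
\]
We integrate over $1\le p\le p_1$. Since $(1-h(y))/y$ is bounded,
\[
(\sigma-o(1))\log p_1\le\int_1^{p_1}2V\,dp=\int_0^1K_2(1-y)\,\frac{1-h(p_1y)}y\,dy+O(1).
\]
The weight in the last integral is nonnegative, because $h(\tau)\le e^{-\tau}(1+\tau)\le1$. For fixed $y_0\in(0,1)$ it has mass $\log p_1+O(1)$ on $(0,y_0)$ and stays bounded on $(y_0,1)$. So if $K_2\le M$ almost everywhere on $(1-y_0,1)$, then $\sigma\le M$.

Next suppose there are feedbacks with $\sigma(K)\ge\sigma$ and $\|K\|^2\le\sigma$ along a sequence $\sigma\to\infty$. Take $p=\sigma$. By (\ref{est}) and the Cauchy--Schwarz inequality, $|F(s)-1|=|V-X|\le2^{-1/2}+o(1)$. Hence $F'(s)/F(s)=O(p^{-2})$ and $\vartheta\to1$. Rearranging (\ref{V}) and using (\ref{est}) again, we find
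\[
1\le X+V\coth\tfrac12+o(1)\le\Big(\frac{3+\coth^2\frac12}{8}\Big)^{1/2}+o(1).
\]
This is impossible because $\coth^2\frac12<4.7$. We have proved our first theorem.

\begin{theorem}\label{lower}
{\rm(a)} Every feedback with $\sigma(K)>0$ satisfies
\[
\sigma(K)\le\operatorname*{ess\,lim\,sup}_{x\to1}K_2(x)\le\|K_2\|_{L^\infty}.
\]
{\rm(b)} For all sufficiently large $\sigma$, every feedback with $\sigma(K)\ge\sigma$ has $\|K\|\ge\sqrt\sigma$.
\end{theorem}

If the sine series of $K_2$ converges uniformly, then $K_2$ is continuous and vanishes at $x=1$. By (a) the closed loop is then not exponentially stable, whatever $G$ is. So the loss of uniform damping that \cite{Kr} predicts for $r>2$ cannot be cured by another design with a uniformly convergent series.

\subsection*{Feedbacks with least gain}
Can these bounds be reached? We shall move every eigenvalue to the line $\re s=-\sigma$ and lower all the frequencies at the same time.

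Let $\ell\ge0$ be even, and put $\nu=\sqrt{\ell(\ell+1)}$ and $a=\nu^2/2$. With $L_\ell$ the Legendre polynomial, define
\[
E(\kappa)=\sqrt{\frac{\pi\kappa}2}\,I_{\ell+1/2}(\kappa)=\kappa\int_0^1L_\ell(x)\cosh\kappa x\,dx,\qquad J(\kappa)=-iE(i\kappa).
\]
We use these classical facts \cite[\S\S10.21, 10.47--10.54]{DLMF}. The function $E$ is odd and entire, and its zeros lie on the imaginary axis. Its Taylor coefficients are nonnegative and begin with the power $\kappa^{\ell+1}$. Moreover,
\begin{gather}
E''=(1+\nu^2/\kappa^2)E,\qquad J''=-(1-\nu^2/\kappa^2)J,\label{ode}\\
2E(\kappa)=e^\kappa Y(-a/\kappa)-e^{-\kappa}Y(a/\kappa),\qquad
Y(\tau)=\sum_{j=0}^\ell\frac{\tau^j}{j!}\prod_{m=1}^{j-1}\Big(1-\frac{m(m+1)}{\nu^2}\Big).\label{Y}
\end{gather}
The products lie in $[0,1]$ and tend to $1$ as $\ell\to\infty$, so $Y(\tau)\to e^\tau$ locally uniformly.

The function $E(\kappa)J(\kappa)/\kappa^2$ is unchanged by $\kappa\mapsto i\kappa$. Hence
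\[
S_\ell(i\kappa^2)=E(\kappa)J(\kappa)/\kappa^2
\]
defines an even real entire function $S_\ell$ whose zeros are all on the imaginary axis, and $S_0=S$. For $\sigma>0$ we define the feedback $K^{\sigma,\ell}$ by (\ref{gains}) with
\[
r_n=S_\ell(\lambda_n+\sigma)/S'(\lambda_n).
\]
For $n\ge1$, $k=k_n$ and $\kappa=\sqrt{k^2-i\sigma}$, $\re\kappa\ge0$, this reads
\begin{equation}\label{rho}
\rho_n:=\frac{r_n}{k_n}=2i(-1)^n\,\frac{k^2}{\kappa^2}\,\frac{E(\kappa)J(\kappa)}{\sinh k}.
\end{equation}

Fix $\sigma$ and $\ell$. If $k$ is large and complex and $\kappa=k+O(1/|k|)$, then (\ref{Y}) gives
\[
E(\kappa)=\sinh k+O(e^{|\re k|}/|k|),\qquad J(\kappa)=\sin k+O(e^{|\im k|}/|k|).
\]
So the $r_n$ are bounded, and $S_\ell(s+\sigma)/S(s)\to1$ uniformly on the circles $\Gamma_m$. This quotient has the same principal parts as $F$. By (\ref{circles}) and the maximum principle it equals $F$. Using Lemma \ref{basis} we conclude that
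\begin{equation}\label{assigned}
N(s)=S_\ell(s+\sigma),\qquad \sigma(K^{\sigma,\ell})=\sigma.
\end{equation}

To estimate the gain we take $\ell\ge2$ and set
\[
\eps=\frac{\sigma}{\nu^2},\qquad \eps_0=\frac3{20},\qquad \tau_n=\frac a{k_n},\qquad
\Phi(\tau,\eps)=2e^{-(1+i\eps)\tau}\sinh\big((i+\eps)\tau\big).
\]
Each $\rho_n$ is an entire function of $\eps$, and we allow complex $\eps$ with $|\eps|\le\eps_0$. For such $\eps$ we have $|\Phi|\le2e^{-0.7\tau}$ when $\tau\ge0$, and near $\tau=0$
\begin{equation}\label{taylor}
\Phi(\tau,\eps)=2(i+\eps)\tau-2i(1+\eps^2)\tau^2+O(\tau^3).
\end{equation}
The main estimate is that there are numbers $\eta_\ell\to0$ with
\begin{equation}\label{key}
|\rho_n(\eps)-\Phi(\tau_n,\eps)|\le\eta_\ell\min(\tau_n^3,1),\qquad n\ge1,\quad|\eps|\le\eps_0.
\end{equation}
To prove it we fix $T\ge1$ and treat $\tau_n\le T$ and $\tau_n>T$ separately. We drop the index $n$ from $k_n$ and $\tau_n$ and write $\delta=\kappa-k$.

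Suppose $\tau\le T$ and $\ell$ is so large that $a\ge T^2$. Then $\kappa=k\beta$, where
\[
\beta=\sqrt{1-2i\eps\tau^2/a},\qquad \delta=-\frac{2i\eps\tau}{1+\beta}.
\]
By (\ref{Y}) and (\ref{rho}), $\rho_n$ differs by at most $C_Te^{-2k}\le C_T\tau^3/a^3$ from
\[
\Psi_\ell(\tau,\eps)=\beta^{-2}e^\delta\,Y(-\tau/\beta)\Big[e^{i\delta}Y(i\tau/\beta)-e^{-i\delta}Y(-i\tau/\beta)\Big].
\]
This is holomorphic for complex $|\tau|\le T$, and $\Psi_\ell\to\Phi$ uniformly on $|\tau|\le T$, $|\eps|\le\eps_0$ as $\ell\to\infty$. The bracket is odd in $\tau$ and equals $2(i+\eps)\tau+O(\tau^3)$. The factor before it is $1-(1+i\eps)\tau+O(\tau^2)$. So $\Psi_\ell$ also has the expansion (\ref{taylor}). By the Schwarz lemma $(\Psi_\ell-\Phi)/\tau^3\to0$ uniformly, which gives (\ref{key}) in this range.

For the other range we need two bounds on the positive axis. By (\ref{ode}), both
\[
E'(x)^2-(1+\nu^2/x^2)E(x)^2\qquad\text{and}\qquad J'(x)^2+(1-\nu^2/x^2)J(x)^2
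\]
are nondecreasing for $x>0$. The second tends to $1$ at infinity, so
\begin{equation}\label{Jreal}
|J(x)|+|J'(x)|\le3,\qquad x\ge2\nu.
\end{equation}
The first tends to $0$ at the origin, so
\[
\frac{E'(x)}{E(x)}-1\ge\sqrt{1+\frac{\nu^2}{x^2}}-1\ge\frac{\nu^2}{x(2x+\nu)}\ge\frac{8\nu^2}{(4x+\nu)^2}.
\]
We integrate from $x$ to infinity, where $e^{-x}E(x)\to\frac12$, and obtain
\begin{equation}\label{Ereal}
E(x)\le\tfrac12\exp\Big(x-\frac{2\nu^2}{4x+\nu}\Big).
\end{equation}

Take $x=\max(k,|\kappa|)\le k+|\delta|$. Since $\re\kappa\ge0$, we have $|\kappa+k|\ge\max(x,|\delta|)$. As $|\delta||\kappa+k|=|\eps|\nu^2$, it follows that
\[
|\delta|\le\sqrt{\eps_0}\,\nu,\qquad |\delta|(4x+\nu)\le(4\eps_0+\sqrt{\eps_0})\nu^2\le0.99\,\nu^2.
\]
The signs of the Taylor coefficients give $|E(\kappa)/\kappa|\le E(x)/x\le E(x)/k$. Put $B=k\,e^{-|\delta|}|J(\kappa)/\kappa|$. Then (\ref{rho}) and (\ref{Ereal}) yield
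\[
|\rho_n|\le CB\exp\Big(2|\delta|-\frac{2\nu^2}{4x+\nu}\Big)\le CB\exp\Big(-\frac{c\,\nu^2}{k+\nu}\Big).
\]
The Legendre integral shows that $B\le k$. So $|\rho_n|\le C\nu e^{-c\nu}$ if $k\le3\nu$.

If $k>3\nu$, every point $\zeta$ on the segment from $\re\kappa$ to $\kappa$ has $\re\zeta\ge2\nu$ and $|\im\zeta|\le\nu$. Thus $\re\zeta^2\ge\nu^2/2$, which is equivalent to $|1-\nu^2/\zeta^2|\le1$. Hence $|J''|\le|J|$ on the segment, and (\ref{Jreal}) with Gronwall's inequality gives $|J(\kappa)|\le3e^{|\delta|}$. So $B\le C$ and $|\rho_n|\le Ce^{-c\tau}$.

For $\tau>T$ the left side of (\ref{key}) is therefore at most $Ce^{-cT}+C\nu e^{-c\nu}$. Letting $\ell\to\infty$ and then $T\to\infty$ completes the proof of (\ref{key}).

\subsection*{The size of the gains}
Let $\ell$ be large and $0<\eps\le\eps_0$. By (\ref{key}), $|\rho_n|\le C\min(\tau_n,1)$, so $\|K^{\sigma,\ell}\|^2\le Ca\le C\ell^2$. To get a numerical constant, let $\sigma\to\infty$ and take the least even $\ell$ for which $\eps\le\eps_0$. Then $\eps\to\eps_0$, and the errors in (\ref{key}) have sum of squares $o(a)$. The sum $(\pi/a)\sum_{n\ge1}|\Phi(a/k_n,\eps)|^2$ is a Riemann sum in $k/a$ with integrand at most $C\min(1,a^2/k^2)$. Since $2a=\sigma/\eps$, (\ref{gains}) gives
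\begin{align*}
\frac{\|K^{\sigma,\ell}\|^2}{\sigma}\ \longrightarrow\ &\frac1{\pi\eps_0}\int_0^\infty4e^{-2\tau}\big(\sin^2\tau+\sinh^2\eps_0\tau\big)\frac{d\tau}{\tau^2}\\
&\le\frac1{\pi\eps_0}\Big(\pi-2\log2+\frac{2\eps_0^2}{1-\eps_0}\Big)<3.9.
\end{align*}

We turn to the velocity gain, again for any large $\ell$ and $0<\eps\le\eps_0$. Since $S_\ell$ is even and real and $S'(\lambda_n)$ is imaginary, $\overline{\rho_n(\eps)}=-\rho_n(-\eps)$. So $\re\rho_n$ is the odd part of $\rho_n$ in $\eps$. By (\ref{key}) and the Schwarz lemma, it differs from the odd part of $\Phi(\tau_n,\cdot)$ by at most $C\eps\eta_\ell\min(\tau_n^3,1)$.

We have $\partial_\eps\Phi(\tau,0)=2\tau h(\tau)$. So the odd part of $\Phi$ minus $2\eps\tau h(\tau)$ vanishes to third order at $\eps=0$. By (\ref{taylor}) and $h(\tau)=1+O(\tau^2)$, it is at most $C\min(\tau^3,1)$ on the disc $|\eps|\le\eps_0$. We apply the Schwarz lemma once more and use $2\eps\tau_n=\sigma/k_n$ to get
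\[
\Big|\re\rho_n-\frac{\sigma h(\tau_n)}{k_n}\Big|\le C\eps(\eta_\ell+\eps^2)\min(\tau_n^3,1).
\]
Now $\sum_{n\ge1}\min(\tau_n^3,1)|\sin k_ny|\le Ca\min(1,ay)$. Therefore, for $0<y\le1$,
\begin{equation}\label{K2W}
|K_2(1-y)-\sigma W(y)|\le C\sigma(\eta_\ell+\eps^2)\min(1,ay),
\end{equation}
where $W(y)=2\sum_{n\ge1}h(\tau_n)k_n^{-1}\sin k_ny$. Also $\rho_n=(\sigma+2ia)/k_n+O(n^{-2})$ as $n\to\infty$, and $2\sum_{n\ge1} k_n^{-1}\sin k_ny=1-y$ on $(0,1]$. So $G$ and $K_2$ are continuous on $[0,1]$ and $K_2(1)=\sigma$.

It remains to show that $|W|<1$ with a margin that absorbs the error in (\ref{K2W}). For $m\ge0$, $j=2m+1$ and $0\le y\le1$, let
\[
D_m(y)=y+2\sum_{n=1}^m\frac{\sin k_ny}{k_n}=\int_0^y\frac{\sin(j\pi v/2)}{\sin(\pi v/2)}\,dv.
\]
Then $D_m(1)=1$ and $D_m(y)\le jy$. The integrand is at least $2j/\pi$ for $v\le1/j$ and is nonnegative for $v\le2/j$. For $y\ge2/j$ the second mean value theorem gives $|1-D_m(y)|\le4/(\pi jy)\le2/\pi$. Together these imply
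\begin{equation}\label{Dm}
\tfrac13\min(1,jy)\le D_m(y)\le\tfrac53\min(1,jy).
\end{equation}
Put $m(\theta)=\lfloor a/(\pi\theta)\rfloor$. We insert $1-h(\tau_n)=\int_0^{\tau_n}2e^{-\theta}\sin\theta\,d\theta$ and use $\int_0^\infty2e^{-\theta}\sin\theta\,d\theta=1$. The sum and integral converge absolutely, since $\sum\tau_n^2/k_n<\infty$. Thus
\begin{align*}
1-W(y)&=\int_0^\infty2e^{-\theta}\sin\theta\;D_{m(\theta)}(y)\,d\theta\\
&=\int_{\{\theta>0,\ \sin\theta>0\}}2e^{-\theta}\sin\theta\,\Big[D_{m(\theta)}(y)-e^{-\pi}D_{m(\theta+\pi)}(y)\Big]d\theta.
\end{align*}
The function $m(\theta)$ is nonincreasing, and $\frac13-\frac53e^{-\pi}>\frac14$. By (\ref{Dm}) the bracket therefore lies between $\frac14\min(1,(2m(\theta)+1)y)$ and $\frac53$. The weight has total mass $1/(1-e^{-\pi})<1.05$. Its mass on $(0,\pi)$ exceeds $1$, and there $2m(\theta)+1\ge a/\pi^2$. So
\[
-\tfrac34\le W(y)\le1-\tfrac1{40}\min(1,ay).
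\]
By (\ref{K2W}), $|K_2|\le\sigma$ as soon as $\eta_\ell+\eps^2$ is below an absolute constant. This holds when $\ell$ is at least a large enough multiple of $\sqrt{1+\sigma}$.

Finally we pass to feedbacks of the form used in \cite{Kr}. Fix $\sigma$ and $\ell$, and replace $G$ by the $m$th partial sum $G_m$ of its sine series. Then $K_1=G_m''$ is a trigonometric polynomial, $K_2$ is unchanged, and the norm does not increase. The numbers $|r_n|$ keep a common bound, and the real parts $\re r_n$, which tend to $\sigma$, are unchanged. Let $\sigma'<\sigma$. By Lemma \ref{basis}, the eigenvalues outside some disc independent of $m$ have real part below $-\sigma'$. Since $N-S$ is linear in $K$, (\ref{order}) shows that the characteristic functions converge to $S_\ell(s+\sigma)$ uniformly on that disc. For large $m$ they have no zero there with $\re s\ge-\sigma'$. This proves our second theorem.

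\begin{theorem}\label{example}
Let $\sigma>0$ and let $\ell\ge0$ be even. The feedback $K^{\sigma,\ell}$ puts every closed loop eigenvalue on the line $\re s=-\sigma$ and has decay rate $\sigma$.

{\rm(a)} There is an absolute constant $C_0$ such that, if $\ell\ge C_0\sqrt{1+\sigma}$, its gains $G$ and $K_2$ are continuous and
\[
\max_{[0,1]}|K_2|=K_2(1)=\sigma,\qquad \|K^{\sigma,\ell}\|\le C\ell.
\]

{\rm(b)} For all sufficiently large $\sigma$ there is an even $\ell$ with $\|K^{\sigma,\ell}\|^2\le3.9\,\sigma$.

{\rm(c)} In either case, for every $\sigma'<\sigma$ there is a feedback $\int_0^1(K_1z_1+K_2z_2)\,dx$ with the same continuous $K_2$, a trigonometric polynomial $K_1$, no larger norm, and decay rate at least $\sigma'$.
\end{theorem}

Theorems \ref{lower} and \ref{example} give
\[
\max\{\sigma(K):\|K_2\|_{L^\infty}\le M\}=M\qquad\text{for every }M>0
\]
and
\[
\sqrt\sigma\le\inf\{\|K\|:\sigma(K)\ge\sigma\}\le2\sqrt\sigma\qquad\text{for all large }\sigma.
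\]
By (c), both remain true for feedbacks with continuous $K_1$ and $K_2$, with the maximum replaced by a supremum. For large $\sigma$, the least $\ell$ allowed in (a) gives a single feedback with the least velocity gain and a norm of the least order.

\subsection*{The gain of an LQR}
Can an LQR find such feedbacks? By a trajectory we mean a pair $z\in C([0,\infty);H)$, $u\in L^2_{\rm loc}$ with $\frac d{dt}\ip z{e_n}=\lambda_n\ip z{e_n}-k_nu$ for all $n$. Let $Q\ge0$ be a bounded self-adjoint operator on $H$ and let $R>0$. We call a feedback $K$ an \emph{LQR feedback} for $(Q,R)$ if $\sigma(K)>0$ and, from every initial state, its closed loop trajectory minimizes
\[
\int_0^\infty\big(\ip{Qz}z+R|u|^2\big)\,dt
\]
among the trajectories with $z(t)\to0$. The weight $Q$ need not be diagonal in the spatial frequencies. Every continuous nonnegative definite kernel $Q(x_1,x_2)$ as in \cite{Kr} is allowed.

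We first derive Kalman's inequality \cite{Ka64} in this setting by completing the square. For a bounded self-adjoint $P$, define a Hermitian form on $Z$ by
\[
q(z,v)=\ip{PAz}v+\ip{Pz}{Av}+\ip{Qz}v+R\,Uz\,\overline{Uv}.
\]
Suppose that
\begin{equation}\label{null}
q(z,v)=0\qquad\text{for all }z\in Z,\ v\in D(A_K).
\end{equation}
Since $D(A_K)$ is the kernel of $U-K$, we have $q(z,z)=R'|Uz-Kz|^2$ for some real $R'$. Taking $z=e_n$ and $z=w(i\omega)$, with $\omega$ real and $i\omega\notin\{\lambda_n\}$, gives
\[
\ip{Qe_n}{e_n}=R'|Ke_n|^2,\qquad \ip{Qw(i\omega)}{w(i\omega)}+R=R'|F(i\omega)|^2.
\]
The first identity shows that $Q$ has finite trace, so it is compact. Then (\ref{circles}) and the second identity give $R'=R$. Thus (\ref{null}) implies
\begin{equation}\label{kalman}
q(z,z)=R|Uz-Kz|^2,\qquad \tr Q=R\|K\|^2,\qquad |F(i\omega)|\ge1.
\end{equation}

Let $K$ be an LQR feedback and let $\ip{Pz}z$ be its closed loop cost from $z$. The operator $P$ is bounded because $\sigma(K)>0$. Differentiating along the closed loop gives $q(v,v)=0$ on $D(A_K)$. From $z\in Z$ we may instead apply the constant control $u=Uz$ for a short time and then switch to the feedback. The first piece of this trajectory is $uw(0)+e^{tA_0}(z-uw(0))$, which has derivative $Az$ at $t=0$. Optimality therefore gives $q(z,z)\ge0$. The Cauchy--Schwarz inequality for $q$ yields (\ref{null}), so (\ref{kalman}) holds for every LQR feedback.

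Now let $K$ be any feedback with $\sigma(K)\ge\sigma>0$, and suppose that its \emph{sensitivity peak} $\Lambda=\sup_{\omega\in\mathbb R}|F(i\omega)|^{-1}$ is finite. The function $1/F=S/N$ is holomorphic for $\re s\ge0$. By (\ref{circles}), $\Lambda\ge1$, and the maximum principle on half discs gives $|1/F|\le\Lambda$ in that half plane. For real $s$, (\ref{wF}) gives $\|w(s)\|\le\|w(0)\|<1$. So
\[
\Lambda^{-1}S(s)\le N(s)\le(1+\|K\|)S(s),\qquad s\ge0.
\]
Pairing conjugate zeros in (\ref{had}) shows that $\xi\mapsto N(\xi-\sigma)$ has nonnegative Taylor coefficients. By H\"older's inequality its logarithm is a convex, nondecreasing function of $\log\xi$. We compare $\xi=\sigma$, $5\sigma/4$ and $5\sigma$. Since $(5/4)^7<5$,
\[
N(\sigma/4)\le N(0)^{6/7}N(4\sigma)^{1/7}.
\]
By (\ref{S}), $\log S(s)=\sqrt{2s}+O(\log s)$ as $s\to\infty$. Hence
\begin{equation}\label{trade}
\Lambda\,(1+\|K\|)\ge\frac{S(\sigma/4)}{S(4\sigma)^{1/7}}=\exp\Big(\frac{3\sqrt2}{14}\sqrt\sigma+O(\log\sigma)\Big).
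\end{equation}
Here $3\sqrt2/14>0.303$. An LQR feedback has $\Lambda=1$, so its norm is exponentially large.

To see that the power $\sqrt\sigma$ is right, take $K=K^{\sigma,0}$, which translates the spectrum by $-\sigma$. This is the familiar Gramian feedback \cite{Ko97}, \cite{Ur05}, and we check that it fits our definition. By (\ref{res}) and (\ref{assigned}) its eigenvalues are algebraically simple. By Lemma \ref{basis}, multiples of the vectors $w_n=w(\lambda_n-\sigma)$ form a Riesz basis, so they span a core for $A_K$. Set
\[
\ip{Pz}z=\int_0^\infty e^{\sigma t}|Ke^{tA_K}z|^2\,dt,\qquad Q=\sigma P,\qquad R=1.
\]
Since $Kw_n=1$, we have $\ip{Pw_m}{w_n}=(\sigma-\lambda_m+\lambda_n)^{-1}=\ip{w_m}{e_n}/k_n$. So $\ip{Pz}{w_n}=\ip z{e_n}/k_n$ for all $z\in H$. By (\ref{modal}),
\[
q(z,w_n)=k_n^{-1}\big(\ip{Az}{e_n}-\lambda_n\ip z{e_n}\big)+Uz=0,\qquad z\in Z.
\]
Thus (\ref{null}) and (\ref{kalman}) hold. A trajectory that has been mollified in time lies in $Z$ and satisfies $\dot z=Az$, $Uz=u$. We integrate the first identity in (\ref{kalman}) along it and remove the mollification. The cost of any trajectory tending to zero is then seen to be $\ip{Pz(0)}{z(0)}+\int_0^\infty|u-Kz|^2dt$, so $K$ is optimal.

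In (\ref{rho}) we now have $E=\sinh$, $J=\sin$, $|\kappa|\ge k$ and $|\delta|\le\min(\sqrt\sigma,\sigma/k)$. Therefore
\[
|\rho_n|\le C|\delta|\,e^{|\re\delta|+|\im\delta|}\le C\sigma k_n^{-1}e^{\sqrt{2\sigma}}.
\]
With (\ref{gains}) this completes the proof of our last theorem.

\begin{theorem}\label{lqr}
For all sufficiently large $\sigma$, every LQR feedback with $\sigma(K)\ge\sigma$, for any bounded $Q\ge0$ and any $R>0$, satisfies
\[
\|K\|=\sqrt{\tr Q/R}\ \ge\ e^{0.3\sqrt\sigma}.
\]
For every $\sigma>0$ there is an LQR feedback with decay rate $\sigma$ and $\|K\|\le C\sigma e^{\sqrt{2\sigma}}$.
\end{theorem}

In particular the decay rate of an LQR feedback is at most $C\log^2(2+\tr Q/R)$, however the weight is shaped. For large $\sigma$, (\ref{trade}) also shows that every feedback of norm $O(\sqrt\sigma)$ with rate $\sigma$ has a sensitivity peak of at least $e^{0.3\sqrt\sigma}$.

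\section{Conclusion}
For the undamped hinged beam and feedbacks bounded in the energy norm, the best decay rate under the constraint $|K_2|\le M$ is exactly $M$. Under the constraint $\|K\|\le M$, with $M$ large, the best rate is of order $M^2$, while the best rate of an LQR feedback is of order $\log^2M$. The gap comes from the tradeoff (\ref{trade}) between gain and sensitivity. An LQR holds the sensitivity peak at one and so must pay the whole exponential factor in gain. We have not found the best constants in these last two orders, and we have not treated the damped beam.

\end{document}
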